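# Estimating Hybrid Frequency Moments When the Columns Are Revealed After the Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid moment $F_{p,q}(A)=\sum_j(\sum_i|A_{i,j}|^p)^q$ of an $n\times n$ matrix depends on how the $n^2$ entries are grouped into columns. We ask how much space is needed to estimate it if the entries are incremented and decremented in one pass over a stream, and the grouping is disclosed only afterwards. We determine the answer, up to polylogarithmic factors, for all fixed $p,q\ge0$ and every approximation factor $K\ge2$.

For constant $K$ there is a dichotomy. If $q$ is a positive integer, the space used by the best algorithms for a known grouping still suffices; for $p\le2$ it is $\tilde\Theta(n^{1-1/q})$. For every other $q$ the space is $\tilde\Theta(n^{2-\min(1,q,2/p)})$. In all cases a weighted sample of the entries attains the bound. For $p\le2$, the lower bounds hold even for arbitrary summaries of 0/1 data.

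## 1 Introduction

Consider a router that counts packets per flow. Flows carry opaque identifiers, and the table that assigns flows to destination services becomes available only when an incident is investigated. The analyst then wants the sum, over services, of the squared number of active flows. This is a hybrid moment of a matrix whose columns were unknown while the data went by.

Ganguly, Bansal and Dube [11] estimate $F_{p,q}$, for $p\le2$, by two methods. Their bilinear stable sketch, for $q<1$, attaches a random multiplier to each column. Their algorithm for $1<q\le2$ hashes and subsamples whole columns. They also observe that when $q=1$ the columns can be ignored and the matrix treated as one long vector. We ask for which other $q$ the columns can be ignored, and what it costs when they cannot.

*Data stream model.* There are $N=n^2$ items, and a stream of records $(e,\Delta)$ adds $\Delta\in\mathbb Z$ to coordinate $e$ of a vector $x$. The stream length and all $|\Delta|$ are polynomial in $n$. After its one pass, the algorithm is given a *layout*: a partition of the items into columns $I_1,\dots,I_n$ of size $n$. It must estimate
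$$F=\sum_{j=1}^n f_j^q,\qquad f_j=\sum_{e\in I_j}w_e,\qquad w_e=|x_e|^p,$$
where $0^0=0$. The layout does not depend on the algorithm's coins and is not charged to its space. A *$K$-approximation* is an output that lies in $[F/K,F]$ with probability at least $3/4$.

The exponents $p,q$ are fixed and $n$ is large. The letters $c,C$ denote positive constants that depend only on $p,q$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $\log^Cn$.

*Prior work.* For a known layout, Cormode and Muthukrishnan [8] estimate $F_{0,2}$ in space $\tilde O(\sqrt n)$. The two methods of [11] use space $\tilde O(1)$ and $\tilde O(n^{1-1/q})$. Jayram and Woodruff [15] and Andoni, Krauthgamer and Onak [3] treat the remaining exponents, and large approximation factors are studied in [17]. Monemizadeh and Woodruff [19] apply $\ell_p$-sampling to these moments. Sums over a subset that is named after the stream are the subject of priority sampling [10] and of [6]. We know of no earlier study of hybrid moments with a late layout.

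The closest phenomenon occurs in statistics. Acharya, Orlitsky, Suresh and Tyagi [1] show that estimating Rényi entropy of order $q$ on $n$ symbols takes about $n^{1-1/q}$ independent samples for integer $q>1$, about $n$ for other $q>1$, and about $n^{1/q}$ for $q<1$. Sharp rates were recently obtained by Wang [21] and by Adibi and Krysta [2]. The exponent $\theta(1-\theta)$ below also occurs in [2]. These results restrict estimators that see only a sample, and do not bound the size of an arbitrary summary. Lifting theorems [13] convert query bounds into communication bounds, but they increase the number of items polynomially.

Partitions known only to the receiver of a message appear in the hidden matching problem and its extensions [12, 20, 9]. Li and Woodruff [18] use them to separate even from non-even Schatten norms. That method gives bounds of the form $n^{1-\eta}$ at an accuracy that depends on $\eta$. We need tight bounds at every approximation factor.

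*Contributions.* Put
$$\kappa=\min(1,q,2/p),\qquad \alpha=\kappa/q,\qquad d=\lfloor q\rfloor,\qquad \theta=q-d,\qquad k=\max(1,\lceil q\rceil),$$
with $2/0=\infty$, and with $\alpha=1$ when $q=0$. Let $T_0=(Kn)^\alpha$ and
$$T^*=\begin{cases}T_0&\text{if } q\in\{1,2,\dots\},\\ \min\{T_0,\ K^{1/(\theta(1-\theta))},\ (nK^{1/\theta})^{1/k}\}&\text{if } q>1\text{ is not an integer},\\ \min\{T_0,\ K^{\alpha+1/(1-q)}\}&\text{if } 0\le q<1.\end{cases}\tag{1}$$
Theorems 1 and 2 show that, for every $K\ge2$, a $K$-approximation takes
$$\tilde\Theta\left(1+n^{2-\kappa}/T^*\right)\ \text{bits.}$$
For $p\le2$ and constant $K$ this reads as follows.

| | Known layout [11, 3] | Late layout |
|---|---|---|
| $0\le q<1$ | $\tilde O(1)$ | $\tilde\Theta(n^{2-q})$ |
| $q=1,2,3,\dots$ | $\tilde O(n^{1-1/q})$ | $\tilde\Theta(n^{1-1/q})$ |
| other $q>1$ | $\tilde O(n^{1-1/q})$ | $\tilde\Theta(n)$ |

Thus the analyst's statistic $F_{0,2}$ still takes $\tilde\Theta(\sqrt n)$ bits, whereas $F_{0,1.9}$ takes $\tilde\Theta(n)$. The cost of $F_{2,1/2}$, the sum of the Euclidean norms of the columns, rises from $\tilde O(1)$ to $\tilde\Theta(n^{3/2})$.

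The main step is in the lower bound. We view the acceptance probability of a small summary as a polynomial in the density of one column, and show that it is bounded on the *complex* unit disc. Its coefficients are then bounded. This lets moment matching, the usual tool against samples [1, 22], be used against arbitrary summaries.

## 2 Review: threshold sampling from a stream

In this section we recall how to draw a weighted sample under insertions and deletions. The method is known [3, 10, 19], and we include a proof of the form that we need.

Fix $r\in[0,2]$. Let $u_1,\dots,u_N$ be $2k$-wise independent and uniform on $(0,1]$. Write $F_r(x)=\sum_e|x_e|^r$ and $S_\tau(x)=\{e:|x_e|^r\ge\tau u_e\}$.

**Lemma 1.** Let $s>0$ and $n^{-C}\le\delta\le1/4$. There is a one-pass algorithm using $\tilde O((1+s)/\delta^2)$ bits that returns a number $\tau$ independent of $u$, a set $S$, and values $\hat x_e$ for $e\in S$. If $x\ne0$, then with probability $0.95$,
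$$\frac{F_r(x)}{4s}\le\tau\le\frac{F_r(x)}{2s},\qquad S_\tau((1-\delta)x)\subseteq S\subseteq S_\tau((1+\delta)x),\qquad|\hat x_e-x_e|\le\delta|x_e|.$$

*Proof.* An independent $\tilde O(1)$-bit sketch for $F_r$ [14, 16] supplies $\tau$, and also detects $x=0$.

For $r>0$, keep a CountSketch of width $s'$ of the vector $y_e=x_eu_e^{-1/r}$. With high probability it gives estimates with $|\hat y_e-y_e|^2\le F_2^{\rm res}/s'$ for all $e$, where $F_2^{\rm res}$ is the sum of squares of all but the $s'$ largest coordinates [7]. Let
$$Z=\sum_e\min(1,y_e^2\tau^{-2/r})\le\sum_e\frac{|x_e|^r}{\tau u_e}.$$
With probability $1-o(1)$ all $u_e\ge N^{-2}$, and the expectation of $Z$ on this event is at most $8s\ln N$. So $Z\le Cs\log n$ with probability $0.98$. If $Z\le s'$, then $F_2^{\rm res}\le Z\tau^{2/r}$. Hence a width $s'=O((1+s)\delta^{-2}\log n)$ makes every error at most $\delta\tau^{1/r}/4$. Return $S=\{e:|\hat y_e|\ge\tau^{1/r}\}$ and $\hat x_e=\hat y_eu_e^{1/r}$.

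For $r=0$, keep for each $l=0,\dots,O(\log n)$ an exact sparse recovery sketch of capacity $C(1+s)$ on the items with $u_e\le2^{-l}$. Use the last level with $2^{-l}\ge\min(1,1/\tau)$. Its expected number of nonzero items is $O(1+s)$, so Markov's inequality applies. ∎

Only the leading $O(\log n)$ bits of the $u_e$ are generated, from a stored seed of $O(\log n)$ bits. Except with probability $o(1)$, they determine each $y_e$ to relative error $o(\delta)$ and decide all comparisons of $u_e$ with the thresholds of Section 4.2.

## 3 Preliminaries

In this section we collect an estimator and three known facts.

*Unbiased integer powers.* If $q=0$ we may set $p=0$. Take $r=p\kappa=\min(p,pq,2)$. Item $e$ then lies in $S=S_\tau(x)$ with probability $\pi_e=\min(1,w_e^\kappa/\tau)$. For $1\le\ell\le k$, the Horvitz–Thompson estimator of $f_j^\ell$ is
$$Y_j^{(\ell)}=\sum_{(e_1,\dots,e_\ell)\in(I_j\cap S)^\ell}\frac{w_{e_1}\cdots w_{e_\ell}}{\prod_{e\in\{e_1,\dots,e_\ell\}}\pi_e}.$$
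For fixed $\tau$ it is nondecreasing in $S$ and in every weight, because $w_e^i/\pi_e=\max(w_e^i,\tau w_e^{i-\kappa})$.

**Lemma 2.** $\mathsf EY_j^{(\ell)}=f_j^\ell$, and the estimators of different columns are uncorrelated. If $w_e/\pi_e\le U$ whenever $e\in I_j$ and $0<\pi_e<1$, then
$$\mathsf{Var}\,Y_j^{(\ell)}\le C\,(Uf_j^{2\ell-1}+U^\ell f_j^\ell).$$

*Proof.* The first two claims follow from $2k$-wise independence. For a tuple $a$, let $w_a$ be the product of its weights. The terms of tuples $a,b$ have covariance $w_aw_b(\prod_{e\in D}\pi_e^{-1}-1)$, where $D$ is the set of their common items with $\pi_e<1$. This vanishes if $D$ is empty.

Fix $a$ and a set $D$ of $i\ge1$ of its items, and fix one position in $b$ for each item of $D$. These positions contribute at most $U^i$, and summing over the other positions contributes at most $f_j^{\ell-i}$. The variance is therefore at most $Cf_j^\ell\sum_{i=1}^\ell U^if_j^{\ell-i}$. ∎

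*Hölder's inequality.* For $a_j,R_j\ge0$ and $0\le\gamma\le1$,
$$\Big(\sum a_jR_j\Big)^{2-\gamma}\le\Big(\sum a_jR_j^\gamma\Big)\Big(\sum a_jR_j^2\Big)^{1-\gamma}.\tag{2}$$

*Hypercontractivity* [5]. For a real function $\phi$ on a Boolean cube with the uniform measure, and $0\le\eta\le1$,
$$\sum_D\eta^{|D|}\hat\phi(D)^2\le\|\phi\|_{1+\eta}^2.\tag{3}$$

*Gap-$\ell_\infty$* [4]. Two players hold vectors in $\{0,\dots,H\}^N$, where $H\ge2$. Deciding with bounded error whether their $\ell_\infty$ distance is at most $1$ or equal to $H$ takes $\Omega(N/H^2)$ bits of communication.

## 4 Estimating $F_{p,q}$ with a late layout

In this section we prove the upper bounds. The algorithm, shown in Figure 1, uses the layout only to look up the columns of the sampled items.

> **Algorithm LateLayout$(T)$**
>
> 1. During the stream, run the sampler of Lemma 1 with $r=p\kappa$ and $s=n^{2-\kappa}/T$.
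> 2. Define $V$ by $\tau=T(V/n)^\alpha$.
> 3. Given the layout, compute $G=\sum_j(Y_j^{(k)})^{q/k}$.
> 4. For a $(1\pm\epsilon)$ estimate, return $G$. For a $K$-approximation, return a rescaling of $G+V$ or, if $q>1$ is not an integer, of the quantity $W$ in (7).

**Fig. 1.** Estimating $F_{p,q}$ from a weighted sample.

### 4.1 Analysis

In Lemmas 3–5 we fix a real vector $x$ and a threshold $\tau\le F_r(x)/s$. We assume that $S_\tau(x)$ and its weights are known exactly. This assumption is removed in Theorem 1.

Each column has $n$ items, so two applications of concavity give
$$s\tau\le\sum_ew_e^\kappa\le n^{1-\kappa}\sum_jf_j^\kappa\le n^{2-\kappa}(F/n)^\alpha.$$
Hence $V\le F$. By Jensen's inequality, $\mathsf EG\le F$.

For the nonzero columns put $a_j=f_j^q/F$ and $R_j=Y_j^{(k)}/f_j^k$. Then $\sum a_j=1$, $\mathsf ER_j=1$ and $G=F\sum a_jR_j^{q/k}$. Let $T'=T(V/F)^\alpha\le T$. Lemma 2 with $U=\tau f_j^{1-\kappa}$ gives
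$$\mathsf{Var}\,R_j\le C(\eta_j+\eta_j^k),\qquad\eta_j=\tau f_j^{-\kappa}=T'(na_j)^{-\alpha}.\tag{4}$$
Since $\sum a_j^{1-\alpha}\le n^\alpha$,
$$\sum a_j\eta_j\le T'.\tag{5}$$
If $q<1$ or $q$ is an integer, then $k\alpha\le1$, and so
$$\mathsf{Var}\sum a_jR_j\le C\left(T'n^{-\alpha}+(T'n^{-\alpha})^k\right).\tag{6}$$

**Lemma 3.** Let $0<\epsilon<1$. Take $T=c\epsilon^2$, or $T=c\epsilon^2n^\alpha$ if $q$ is a positive integer. Then $|G-F|\le\epsilon F$ with probability $0.95$.

*Proof.* For a positive integer $q$, use (6) and Chebyshev's inequality. In general, $|R^{q/k}-1|\le|R-1|$ for $R\ge0$, and $\mathsf E|R_j-1|\le\min(2,\sqrt{\mathsf{Var}\,R_j})\le C\sqrt{\eta_j}$. By (5) and Cauchy–Schwarz, $\mathsf E|G-F|\le C\sqrt T\,F$. Apply Markov's inequality. ∎

**Lemma 4.** Suppose that $q<1$ or $q$ is an integer, and take $T=cT^*$. Then $cF/K\le G+V\le CF$ with probability $0.95$.

*Proof.* The upper bound follows from Markov's inequality. For the lower bound we may assume $V<F/K$. Then $T'\le TK^{-\alpha}\le cn^\alpha$, and (6) gives $\sum a_jR_j\ge1/2$ with probability $0.99$. This settles positive integer $q$.

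If $q<1$, we also have $k=1$ and $T'\le K^{1/(1-q)}$. By (4) and (5), $\sum a_jR_j^2\le CK^{1/(1-q)}$ with probability $0.99$. Apply (2) with $\gamma=q$. ∎

### 4.2 Large factors for non-integer $q>1$

Here we interpolate between the moments of orders $d$ and $k=d+1$, one scale of weights at a time. Let $\mu$ range over a fixed set of $O(\log n)$ consecutive powers of two whose range covers all possible nonzero weights.

*Layer $\mu$* gives weight $\mu$ to the items with $w_e\ge\mu$ and weight $0$ to the others. Its sample at threshold $\tau$ is $\{e\in S:w_e\ge\mu,\ \tau u_e\le\mu^\kappa\}$. Let $G_\mu$ and $Y_{j,\mu}^{(\ell)}$ be the estimators computed from this layer, and define
$$W=V+\sum_\mu\Big(G_\mu+\nu_\mu^\theta\sum_jY_{j,\mu}^{(d)}\Big),\qquad\nu_\mu=\max\big(\mu,(V/n)^{1/q}\big).\tag{7}$$

**Lemma 5.** Let $q>1$ be a non-integer and $T=T^*$. With probability $0.95$,
$$cF/(K\log^qn)\le W\le CF\log n.$$

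*Proof.* By homogeneity we may rescale so that $V=n$ and $\tau=T$. Let $g_j\le f_j$ be the column sums of layer $\mu$, and let $\nu=\nu_\mu=\max(\mu,1)$. A nonzero $g_j$ is at least $\mu$, so $\nu^\theta g_j^d\le1+g_j^q$. Since $n=V\le F$, we get $\mathsf EW\le CF\log n$. This gives the upper bound.

Each $w_e$ is at most twice the sum of its weights in the layers. By Minkowski's inequality, some layer has $\sum g_j^q\ge cF/\log^qn$. Fix this layer. It suffices to show $\sum g_j^q\le CKW$.

If $\mu^\kappa\ge T$, the whole layer is sampled and $G_\mu=\sum g_j^q$. Otherwise $1\le\nu\le T^{1/\kappa}$, and Lemma 2 applies to the layer with $U=T\nu^{1-\kappa}\ge\nu$. Put
$$z_j=g_j/U,\qquad P=\sum z_j^d,\qquad Q=\sum\min(z_j^k,z_j^q),\qquad D=U^q/n\ge U^q/W.$$
Hölder's inequality on the columns with $z_j\le1$ gives
$$\sum z_j^q\le Q+P^{1-\theta}Q^\theta.\tag{8}$$

The variable $U^{-d}\sum_jY_{j,\mu}^{(d)}$ has mean $P$ and variance at most $C(P+P^{2-1/d})$. So either $P\le C$, or with probability $0.99$ we have $W\ge\nu^\theta U^dP/2$. In both cases,
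$$U^qP/W\le C\big((U/\nu)^\theta+D\big).\tag{9}$$

Next put $b_j=\max(1,z_j)$, $a'_j=b_j^q$ and $R'_j=Y_{j,\mu}^{(k)}/(Ub_j)^k$. Then $G_\mu=U^q\sum a'_j(R'_j)^{q/k}$ and $\mathsf E\sum a'_jR'_j=Q$. Also $\mathsf ER'_j\le1$ and $\mathsf{Var}\,R'_j\le C\,\mathsf ER'_j/b_j$. Hence
$$\mathsf E\sum a'_j(R'_j)^2\le CQ,\qquad\mathsf{Var}\sum a'_jR'_j\le CQ\max(1,Q)^{1-1/q}.$$
By (2), either $Q\le C$, or with probability $0.98$ we have $G_\mu\ge cU^qQ$. In both cases,
$$U^qQ/W\le C(1+D).\tag{10}$$

With $J=(U/\nu)^{\theta(1-\theta)}\ge1$, inequalities (8)–(10) give
$$\sum g_j^q\le CW\max(J,\ JD^\theta,\ D).$$
Each of the three terms is a monomial in $\nu$, so it suffices to check the two endpoints. At $\nu=1$ the terms are $T^{\theta(1-\theta)}$, $(T^k/n)^\theta$ and $T^q/n\le T^{1/\alpha}/n$. At $\nu=T^{1/\kappa}$ we have $J=1$ and $D=T^{1/\alpha}/n$. By (1), all these values are at most $K$. ∎

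We obtain the following theorem.

**Theorem 1.** Fix $p,q\ge0$. In one pass, with the layout given afterwards:

(a) $F$ can be estimated within $1\pm\epsilon$, with probability $3/4$, using $\tilde O(\epsilon^{-4}n^{2-\kappa})$ bits. If $q$ is a positive integer, $\tilde O(\epsilon^{-4}n^{2-\kappa-\alpha})$ bits suffice.

(b) For every $K\ge2$, a $K$-approximation can be computed using $\tilde O(1+n^{2-\kappa}/T^*)$ bits.

*Proof.* If $\epsilon<1/n$, store $x$. Otherwise run LateLayout, with $\delta=c\epsilon$ in (a) and $\delta=1/4$ in (b). Condition on a value of $\tau$ in the range of Lemma 1. Both vectors $(1\pm\delta)x$ satisfy $\tau\le F_r/s$, so Lemmas 3–5 apply to them. Their hybrid moments are $(1\pm\delta)^{pq}F$.

The quantities $G$ and $W$ are monotone in the sample and the weights, and $V$ depends only on $\tau$. The computed output therefore lies between the exact outputs for these two vectors. The total failure probability is at most $0.15+o(1)$. This proves (a).

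For (b), the same argument gives a $K\Lambda$-approximation after rescaling, where $\Lambda=\tilde O(1)$. If $K\ge2\Lambda$, run it with $K/\Lambda$ in place of $K$, which changes $T^*$ by a polylogarithmic factor. Otherwise use (a) with $\epsilon=1/3$. ∎

## 5 Lower bounds

In this section we show that Theorem 1(b) is tight.

### 5.1 Two families of inputs

Let $h=\lfloor n/2\rfloor$, let $t\le n/8$ be a positive integer, and let $\lambda\in[0,t]^h$. Items receive random labels in $\{0,\dots,h\}$, and the layout will be a function of the labels. On average, label $j\ge1$ has $t$ items, of which $\lambda_j$ are *marked*.

*The binary family* has an integer parameter $m\ge\sum_j\lambda_j$ with $2m+ht\le N$. Each of the first $2m+ht$ items independently draws a pair (label, value), with probabilities proportional to
$$(j,1):\lambda_j,\qquad(j,0):t-\lambda_j,\qquad(0,1):m-\sum_j\lambda_j,\qquad(0,0):m+\sum_j\lambda_j.$$
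An item with pair $(j,1)$, $j\ge1$, is marked. The remaining items are unlabelled and have value $0$. A *$B$-bit test* consists of a function $\sigma(x)\in\{0,1\}^B$, where $B\ge1$, and a decision based on $\sigma$ and the labels.

*The noisy family* has an integer parameter $2\le H\le n$. Each item independently takes each label $j\ge1$ with probability $t/N$, and label $0$ otherwise. An item with label $j\ge1$ is marked with probability $\lambda_j/t$. Every $x_e$ is a uniform bit, to which $\pm H$ is added, with a uniform sign, if $e$ is marked. Let $v$ be uniform on $\{0,\dots,M-1\}^N$, where $M=n^5$. Here a $B$-bit test computes $\sigma$ from $(v+x)\bmod M$, and decides from $\sigma$, $v$ and the labels. The random translation plays the same role as in [4].

In both families, $a(\lambda)$ denotes the probability that the test accepts.

### 5.2 Analysis of a single column

Fix $j$ and all $\lambda_i$ with $i\ne j$. Then $a$ is a polynomial in $\gamma=\lambda_j/t$.

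**Lemma 6.** In the binary family, suppose that $\sum_{i\ne j}\lambda_i\le m/2$ and $B\le m/(18t)$. Then $|a|\le2$ for all complex $\gamma$ with $|\gamma|\le1$.

*Proof.* Split each outcome with label $0$ into a hidden part and an open part. The hidden part of $(0,1)$ has weight $m/2-\lambda_j$, and that of $(0,0)$ has weight $m/2-t+\lambda_j$. The open weights are then nonnegative and do not depend on $\lambda_j$. Items with label $j$ are also called hidden. The hidden outcomes have total weight $m$, half of it on each value.

Condition on the set of hidden items and on the outcomes of all other items. The law of this information does not depend on $\lambda_j$, so it suffices to bound the conditional acceptance probability.

The hidden items are independent and their values are uniform bits. Let $b_e$ indicate that $e$ has label $j$. It has mean $\beta=t/m\le1/18$. The function $\psi(b)=\mathsf E[2x_e-1\mid b_e=b]$ is given by
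$$\psi(1)=2\gamma-1,\qquad\psi(0)=-\frac{\beta}{1-\beta}(2\gamma-1).$$
For complex $|\gamma|\le1$ we have $\mathsf E\psi=0$ and $\mathsf E|\psi|^2\le\eta:=18\beta$.

Let $\phi_\sigma$ be the indicator of the hidden values that produce the message $\sigma$. Then
$$\Pr[\sigma\mid b]=\sum_D\hat\phi_\sigma(D)\prod_{e\in D}\psi(b_e).$$
The products are orthogonal as functions of $b$, also for complex $\gamma$. Cauchy–Schwarz and (3) give $|a|\le\sum_\sigma\|\phi_\sigma\|_{1+\eta}$. The at most $2^B$ indicators $\phi_\sigma$ sum to $1$, so concavity gives
$$\sum_\sigma\|\phi_\sigma\|_{1+\eta}=\sum_\sigma(\mathsf E\phi_\sigma)^{1/(1+\eta)}\le2^{B\eta}\le2.\tag{11}$$
∎

**Lemma 7.** In the noisy family, suppose that $B\le cN/(tH^2)$. Then $|a|\le2$ for all complex $\gamma$ with $|\gamma|\le1$.

*Proof.* Condition on the set of items whose label is neither $0$ nor $j$, and on their labels, values and coordinates of $v$. For the remaining items, the indicator $b_e$ of label $j$ has mean $\beta\le2t/N$.

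For $\phi:\mathbb Z_M\to\mathbb C$ put $g(v)=(\phi(v)+\phi(v+1))/2$ and
$$(\mathcal K\phi)(v,b)=g(v)+\gamma b\Big(\frac{g(v+H)+g(v-H)}2-g(v)\Big).$$
Then $\Pr[\sigma\mid v,b]$ is obtained by applying $\mathcal K$ to the indicator $\phi_\sigma$ in every coordinate. We show that $\mathcal K$ is a contraction in $L_\rho$ for $\rho=1+1/B$. Applying this one coordinate at a time gives $|a|\le\sum_\sigma\|\phi_\sigma\|_\rho$, which is at most $2$ as in (11).

For complex $y,y'$ let $\Delta(y,y')=|y-y'|^2(|y|+|y'|)^{\rho-2}$, with $\Delta(0,0)=0$. Write $y=z-w$ and $y'=z+w$. We use three estimates, whose constants are uniform in $\rho\in(1,2]$.

(i) For real $s\in[-1,1]$, the second derivative of $|z+sw|^\rho$ is at least $(\rho-1)|w|^2(|y|+|y'|)^{\rho-2}$. Hence
$$\tfrac12(|y|^\rho+|y'|^\rho)-|z|^\rho\ge\tfrac18(\rho-1)\Delta(y,y').$$

(ii) For complex $|\zeta|\le3$, concavity gives
$$\tfrac12(|z-\zeta w|^\rho+|z+\zeta w|^\rho)\le(|z|^2+9|w|^2)^{\rho/2}\le|z|^\rho+9|w|^2(|z|^2+|w|^2)^{\rho/2-1}.$$
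The last term is at most $C\Delta(y,y')$.

(iii) The Mazur map $\Phi(y)=y|y|^{\rho/2-1}$ satisfies $|\Phi(y)-\Phi(y')|^2=\Theta(\Delta(y,y'))$. To see this, scale so that $|y|=1\ge|y'|$. If $|y'|\le1/2$, both sides are $\Theta(1)$. Otherwise compare the radial and angular terms in the law of cosines.

Let $\mathcal E=\mathsf E_v\Delta(\phi(v),\phi(v+1))$. By (i),
$$\|\phi\|_\rho^\rho\ge\|g\|_\rho^\rho+\mathcal E/(8B).\tag{12}$$

The value $(\mathcal K\phi)(v,1)$ is the average of the two numbers $g(v)+\gamma(g(v\pm H)-g(v))$. Apply convexity, and translate $v$ by $H$ in the term with the minus sign. The result is the expectation of the left side of (ii), with $y=g(v)$, $y'=g(v+H)$ and $\zeta=1-2\gamma$. Since $\mathsf E|z|^\rho\le\|g\|_\rho^\rho$,
$$\|\mathcal K\phi\|_\rho^\rho\le\|g\|_\rho^\rho+C\beta\,\mathsf E_v\Delta(g(v),g(v+H)).\tag{13}$$

Finally, $\Delta(g(v),\phi(v))\le C\Delta(\phi(v),\phi(v+1))$. Apply (iii) and the triangle inequality in $L_2$ along the path
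$$g(v),\ \phi(v),\ \phi(v+1),\ \dots,\ \phi(v+H),\ g(v+H).$$
This bounds the expectation in (13) by $CH^2\mathcal E$. The hypothesis gives $C\beta H^2\le1/(8B)$, so (12) and (13) prove the contraction. ∎

### 5.3 Matching moments

**Lemma 8.** Let $\mathcal D_0,\mathcal D_1$ be distributions on $[0,t/2]$ whose moments of integer order less than $\ell$ agree. Suppose that $\mathsf E(\lambda/t)^\ell\le1/(100n)$ under both. Assume further that:

- for the binary family, both means are at most $m/(6n)$, $m/t\ge4\log_2n$, and $B\le m/(18t)$;
- for the noisy family, $B\le cN/(tH^2)$.

Draw the $\lambda_j$ independently, either all from $\mathcal D_0$ or all from $\mathcal D_1$. The acceptance probabilities of a $B$-bit test in the two cases differ by at most $0.05$.

*Proof.* Change one coordinate at a time from $\mathcal D_0$ to $\mathcal D_1$. By Lemma 6 or 7 and Cauchy's estimate, every coefficient of $a$ as a polynomial in $\gamma$ has modulus at most $2$. The terms of degree less than $\ell$ cancel. Since $\gamma\le1/2$, one step changes the expectation by at most
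$$4(\mathsf E_{\mathcal D_0}\gamma^\ell+\mathsf E_{\mathcal D_1}\gamma^\ell)\le0.08/n.$$

In the binary family, set $a=0$ when $\sum\lambda_j>m$. By Chernoff's bound, the condition $\sum_{i\ne j}\lambda_i\le m/2$ fails with probability at most $2^{-m/(2t)}\le n^{-2}$ in each step. Summing over the $h\le n/2$ steps proves the lemma. ∎

**Lemma 9.** Let $y\ge d+1$ and $X\ge2y$, and let $L\ge0$ be an integer. There are distributions $\mathcal D_0,\mathcal D_1$ on
$$\{0,\dots,d\}\cup\{y\}\cup\{Xi^2:1\le i\le L\}$$
whose moments of orders $1,\dots,d+L$ agree, with $\mathcal D_0(y)=0$ and $\mathcal D_1(y)=cy^{-d}$. For real $s\in[0,d+1]$, the points $Xi^2$ contribute at most $LyX^{s-d-1}$ to the $s$th moment of either distribution.

*Proof.* On these $d+L+2$ nodes take the divided difference weights $\omega(z)\propto\prod_{z'\ne z}(z-z')^{-1}$, scaled so that $\omega(y)=y^{-d}$. They annihilate all polynomials of degree at most $d+L$. For $z\le d$,
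$$|\omega(z)|=y^{-d}\prod_{z'\le d,\ z'\ne z}\frac{y-z'}{|z-z'|}\ \prod_{i=1}^L\frac{Xi^2-y}{Xi^2-z}\le1.$$
The node $z=Xi^2$ is at distance at least $z/2$ from each of the first $d+2$ nodes. Moreover,
$$\prod_{1\le l\le L,\ l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(L-i)!\,(L+i)!}{2\,(L!)^2}\ge\frac12.$$
Therefore
$$|\omega(z)|\le y^{-d}\,\frac{y^{d+1}\prod_lXl^2}{(z/2)^{d+2}\prod_{l\ne i}X|i^2-l^2|}\le\frac{2^{d+3}\,y}{z^{d+1}}.$$
In particular $\sum_z|\omega(z)|\le C$. For a small constant $c\le2^{-d-3}$, let $\mathcal D_1$ and $\mathcal D_0$ be the positive and negative parts of $c\omega$, with the missing mass placed at $0$. ∎

We can now prove the matching bound.

**Theorem 2.** Fix $p,q\ge0$. For every $K\ge2$, a one-pass algorithm that $K$-approximates $F$ for a late layout, under insertions and deletions, needs $\tilde\Omega(1+n^{2-\kappa}/T^*)$ bits. If $p\min(1,q)\le2$, the bound holds for every randomized summary of a vector $x\in\{0,1\}^N$, however it is computed.

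*Proof.* One bit is needed to recognize $x=0$. We may therefore assume that $n^{2-\kappa}/T^*$ exceeds a large fixed power of $\log n$. Let $K'=C_0K$ for a large constant $C_0$; the constants $c,C$ below do not depend on $C_0$. We use the binary family if $p\min(1,q)\le2$. Otherwise $\kappa=2/p<\min(1,q)$, and we use the noisy family.

*The term $T_0$ in the noisy case.* Fix any layout. If $\|x\|_\infty\le1$ then $F\le n^{1+q}$, and if $\|x\|_\infty\ge H$ then $F\ge H^{pq}$. Gap-$\ell_\infty$ with $H=\lceil(2Kn^{1+q})^{1/(pq)}\rceil$ gives the bound $\Omega(n^{2-\kappa}/T_0)$.

*The distributions.* The remaining terms use four pairs $\mathcal D_0,\mathcal D_1$. Let $L_0=\lceil2\log_2n\rceil$.

1. For $q\ge1$, let $\mathcal D_0$ be the point mass at $0$. Let $\mathcal D_1$ put mass $C/n$ at $y=(K'n)^{1/q}$ and the rest at $0$. Take $\ell=1$ and $t=\lceil100Cy\rceil$.
2. For non-integer $q>1$, apply Lemma 9 with $y=K'^{1/\theta}$, $L=L_0$ and $X=(Ly)^{1/(1-\theta)}$. Take $\ell=L$ and $t=\lceil2XL^2\rceil=\tilde O(K^{1/(\theta(1-\theta))})$.
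3. For non-integer $q>1$, apply Lemma 9 with the same $y$ and $L=0$. Both $k$th moments are at most $Cy$. Take $\ell=k$ and $t=\lceil C(ny)^{1/k}\rceil$.
4. For $q<1$, apply Lemma 9 with $y=1000$, $L=L_0$ and $X=(LyK')^{1/(1-q)}$. Take $\ell=L$ and $t=\lceil2XL^2\rceil=\tilde O(K^{1/(1-q)})$.

We use pairs 2 and 3 only if $y^d\le cn$, for a small constant $c$. Nothing is lost by this. Indeed, if $y^d>cn$, then $T_0\le(Kn)^{1/q}=O(K^{1/\theta})$, and so
$$T_0^k\le Kn\,(Kn)^{(1-\theta)/q}=O(nK^{1/\theta}).$$
Thus $T^*=\Theta(T_0)$ in that case. The term $T_0$ is handled by Gap-$\ell_\infty$ in the noisy case and by pair 1 in the binary case with $q\ge1$. For $q<1$ in the binary case, $T^*=T_0$ would force $K\ge n^{1-q}$, which our first assumption excludes. In all other cases we choose the pair that corresponds to the minimum in (1).

Each pair is supported on $[0,t/2]$ and satisfies $\mathsf E(\lambda/t)^\ell\le1/(100n)$.

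*The gap.* Let $Z_j$ be the number of marked items with label $j$. Given $\lambda$, it is binomial with mean $\lambda_j$. Put $\Gamma=n$ if $q\ge1$, and $\Gamma=n/K'$ if $q<1$.

For $q\ge1$ we have $\mathsf E[Z_j^q\mid\lambda]\le C(1+\lambda_j^q)$, and $\mathcal D_0$ has $q$th moment at most $C$. For $q<1$ we have $\mathsf E[Z_j^q\mid\lambda]\le\lambda_j^q$, and $\mathcal D_0$ has $q$th moment at most $1/K'$.

Under $\mathcal D_1$, the quantity $n\mathcal D_1(y)$ is at least a large constant. So with probability $0.99$, at least $n\mathcal D_1(y)/4$ labels have $\lambda_j=y\ge1000$. Each of them has $Z_j<y/2$ with probability at most $4/y$. By Markov's inequality, at least half of them have $Z_j\ge y/2$ with probability $0.99$. Also $n\mathcal D_1(y)y^q\ge cK'\Gamma$ for all four pairs. Hence, with probability $0.97$ in each case,
$$\sum Z_j^q\le C\Gamma\ \text{ under }\mathcal D_0,\qquad\sum Z_j^q\ge cK'\Gamma\ \text{ under }\mathcal D_1.\tag{14}$$

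*The binary layout.* Take $m=\lceil Cn\rceil$ if $q\ge1$, and $m=\lceil n^{2-q}/K'\rceil$ if $q<1$. Then $m/t=\tilde\Omega(n^{2-\kappa}/T^*)$, so $m/t\ge4\log_2n$.

For $q\ge1$ we have $t=\tilde O(T^*)$, so $t\le n/8$, and both means are at most $C$. For $q<1$ we have $n^{2-\kappa}/T^*=(n/K^{1/(1-q)})^{2-q}$. Our first assumption then gives $t\le n/8$ and makes $m/n$ a large power of $\log n$, while both means are $O(\log n)$. In both cases $2m+ht\le N$, and the remaining conditions of Lemma 8 on the distributions hold.

Place the items with label $j\ge1$ in column $j$. Place those with label $0$ in the other $n-h$ columns, evenly if $q\ge1$ and in as few columns as possible if $q<1$. Fill the remaining places with the unlabelled items. With probability $1-o(1)$, each label $j\ge1$ has at most $n$ items and label $0$ has at most $3m$. The layout then exists, and label $0$ contributes at most $C\Gamma$. Thus
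$$\sum Z_j^q\le F\le\sum Z_j^q+C\Gamma.\tag{15}$$

*The noisy layout.* For $q>1$, the condition $y^d\le cn$ gives $T^*\le T_0\le n^\kappa$. For $q<1$, we use pair 4 only when $K^{1/(1-q)}\le n^\alpha$. Since $\kappa,\alpha<1$, in both cases $t\le n/8$. Take $H=\lceil(n^{1+q}/\Gamma)^{1/(pq)}\rceil$. Then $N/(tH^2)=\tilde\Omega(n^{2-\kappa}/T^*)$, and in particular $H\le n$.

Place label $j\ge1$ in column $j$, and fill all other places with label $0$. Again this is possible with probability $1-o(1)$. Marked items have $H/2\le|x_e|\le2H$, and the others have $|x_e|\le1$. Thus
$$c\sum Z_j^q\le F/H^{pq}\le C\Big(\sum Z_j^q+\Gamma\Big).\tag{16}$$
The stream inserts $(v+x)\bmod M$ and then subtracts $v$. Its final vector is $x$ with probability $1-o(1)$. The message $\sigma$ is the memory state between the two halves.

*Conclusion.* By (14)–(16), if $C_0$ is large, comparing a $K$-approximation with a suitable threshold accepts with probability at least $0.7$ under $\mathcal D_1$ and at most $0.3$ under $\mathcal D_0$. Fixing the algorithm's coins gives a $B$-bit test whose acceptance probabilities differ by at least $0.4$. Lemma 8 forces $B>m/(18t)$ in the binary case and $B>cN/(tH^2)$ in the noisy case. Both bounds are $\tilde\Omega(n^{2-\kappa}/T^*)$. ∎

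In particular, for $p\le2$ it does not help to forbid deletions or to allow many passes before the layout arrives. When $p\min(1,q)>2$, our proof uses deletions and a single pass. The optimal dependence on $\epsilon$ in Theorem 1(a) and the exact logarithmic factors remain open.
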